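\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}
\usepackage[margin=1.05in]{geometry}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\cP}{\mathcal P}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\eps}{\epsilon}
\newcommand{\argmin}{\operatorname*{arg\,min}}
\newcommand{\toD}{\mathrel{\overset{d}{\longrightarrow}}}
\newcommand{\toP}{\mathrel{\overset{p}{\longrightarrow}}}

\title{Stationary Errors and Optimal Estimation in Short Panels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
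\maketitle

\begin{abstract}
This paper determines how precisely the slope can be estimated in a fixed-$T$ linear panel model whose disturbances have the same conditional distribution in every period. Khan and Tamer (2026a) obtain a $\sqrt n$-normal estimator from quantile projections under moment, density, and full-history rank conditions, and leave semiparametric efficiency open. We construct a two-step minimum-distance estimator that is $\sqrt n$-consistent and asymptotically normal whenever the slope is identified. It attains the exact local asymptotic minimax risk at every distribution in the model. No moments, densities, or restrictions on serial dependence are needed. Its asymptotic variance never exceeds that of a quantile-projection estimator and can be smaller by an arbitrarily large factor. We then find the best rate that holds uniformly over the individual effects when the regressors and the $\alpha$th absolute moment of the disturbance are bounded. It is $n^{-(\alpha-1)/\alpha}$ for $1<\alpha\le2$ and $1/\log n$ for $\alpha=1$. For $\alpha<1$, no estimator is uniformly consistent.
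\end{abstract}

\noindent\textbf{Keywords:} panel data; stationarity; fixed effects; semiparametric efficiency; minimax estimation; heavy tails.

\noindent\textbf{JEL classification:} C13, C14, C23.

\section{Introduction}

Time stationarity is one of the few distributional restrictions that remain informative when a panel is short and the individual effects are unrestricted. It equates entire conditional distributions, so it supplies infinitely many moment conditions, and it makes sense when the outcome has no mean. An estimator built from a few of these conditions inherits the assumptions needed for those particular moments and may lose information. Using all of them is delicate, because the model places no restriction on smoothness or on the dependence between periods.

We observe $n$ individuals for a fixed number $T\ge2$ of periods. The model is
\begin{equation}
Y_{it}=X_{it}'\beta_0+A_i+V_{it},
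\label{eq:model}
\end{equation}
where $\beta_0\in\R^p$ and, with $X_i=(X_{i1}',\ldots,X_{iT}')'$,
\begin{equation}
V_{it}\mid(X_i,A_i)\ \overset d=\ V_{is}\mid(X_i,A_i)\qquad\text{for all }s,t.
\label{eq:stat}
\end{equation}
\citet[Theorems 2 and 3 and Corollary 2]{kt} identify $\beta_0$ from contrasts of period-specific quantile projections and show that a minimum-distance combination of the contrasts is $\sqrt n$-normal. They assume an integrable outcome, more than two moments of the regressors, a nonsingular $\E[X_iX_i']$, a unique projection, a locally bounded conditional density that is continuous at the projection, and nonsingular Jacobian and covariance matrices. They note that their efficiency statement covers combinations of these contrasts only.

Our first contribution is to remove these conditions. Theorem~\ref{thm:limit} gives a $\sqrt n$-normal estimator under \eqref{eq:model}--\eqref{eq:stat} and the within-individual rank condition that is necessary for identification. The first step minimizes a smooth convex function and the second has a closed form. Wald intervals are asymptotically valid uniformly on weakly compact subsets of the model.

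The second contribution is optimality. Theorem~\ref{thm:lam} computes the exact local asymptotic minimax risk at every distribution in the model and shows that this one estimator attains it. When the serial dependence is nondegenerate, the estimator is also efficient in the sense of the convolution theorem. The general statement goes beyond a tangent-space calculation at the true distribution: in Example~\ref{ex:singular} that calculation gives a variance bound of zero, whereas the minimax variance is $1/2$.

The third contribution concerns uniformity over the individual effects. A main attraction of quantile projections is that they converge at rate $\sqrt n$ when the disturbance has infinite variance. Theorem~\ref{thm:global} shows that no estimator can do so uniformly in the distribution of $A_i$, and it gives the exact rate under each moment bound. At the first moment the rate is $1/\log n$. Mean independence would not permit uniform consistency there.

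Stationarity has a long history in nonlinear panels; see \citet{manski} and \citet{cfhn}. \citet{chenwang} obtain asymptotically normal estimators under regularity conditions by matching conditional distributions across periods, and our moments rest on the same observable implication. Among recent papers, \citet{ktb} replace stationarity by a quantile restriction and characterize the identified set. \citet{ahw} observe that fixed-effects quantile regression is $\sqrt n$-consistent for fixed $T$ when the slope is constant across quantiles and the data are conditionally i.i.d.\ over time. For observations without covariates, \citet{brw} and \citet{pengschick} construct efficient estimators of linear functionals of a bivariate law with known and with equal marginals, respectively, under restrictions on the dependence. We know of no earlier efficiency bound or uniform rate for \eqref{eq:model}--\eqref{eq:stat}.

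Several of our tools come from elsewhere. Regularized estimation from a continuum of moments is due to \citet{cf}; see \citet{bk} for kernel versions. The variational definition of the bound follows that of Fisher information in \citet{huber}, and the neighborhood form of the minimax risk follows \citet{hajek} and \citet{chamberlain}. The precedent for efficiency without regularity conditions is the symmetric location estimator of \citet{stone}. The polynomial rates in Theorem~\ref{thm:global} are those of mean estimation \citep{dllo}, but the usual least favorable distributions violate \eqref{eq:stat}. Ours are built from cycles, a device also used to write a mean-zero variable as a difference of identically distributed variables \citep[see][]{whitmeyer}, and they are close in spirit to the examples of nonunique centers in \citet{prww}. The upper bound for $\alpha=1$ uses the near-additivity of $y\log|y|$, familiar from \citet{kaltonpeck}.

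Section~\ref{sec:id} treats identification and defines the variance bound. Section~\ref{sec:est} constructs the estimator. Section~\ref{sec:limit} gives its limit theory, proves optimality, and makes the comparison with quantile projections. Section~\ref{sec:global} studies uniformity over the individual effects, and Section~\ref{sec:conc} concludes. The Appendix contains the proofs.

\section{Identification and the variance bound}
\label{sec:id}

\subsection{Notation and assumptions}

We omit the index $i$ for a generic individual. Write $Z=(X,Y_1,\ldots,Y_T)$, $\Delta X_{ts}=X_t-X_s$, and $R_t=Y_t-X_t'\beta_0$. The symbol $\preceq$ denotes the positive semidefinite order, a star denotes an adjoint, and $\|\mu\|_{\TV}$ is the total mass of $|\mu|$. Normal distributions may be degenerate.

\begin{assumption}[Sampling and stationarity]
\label{ass:stat}
Individuals are i.i.d., and \eqref{eq:model}--\eqref{eq:stat} hold.
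\end{assumption}

\begin{assumption}[Within-individual rank]
\label{ass:rank}
For each $a\neq0$ in $\R^p$ there are $s<t$ such that $\Delta X_{ts}'a\neq0$ with positive probability.
\end{assumption}

Integrating out $A$ in \eqref{eq:stat}, as in \citet[Lemma 1]{kt}, shows that
\begin{equation}
(R_1,X),\ldots,(R_T,X)\ \text{ have a common law }F.
\label{eq:obs}
\end{equation}
Conversely, \eqref{eq:obs} gives \eqref{eq:stat} with $A=0$. The model is therefore the set $\cP$ of all laws of $Z$ that satisfy Assumption~\ref{ass:rank} and satisfy \eqref{eq:obs} for some slope. We write $F_x$ for the law of $R_t$ given $X=x$.

Given $X$, the variables $Y_t-\Delta X_{ts}'\beta_0$ and $Y_s$ have the same law. With $w(x)=(1+\|x\|^2)^{-1}$, the bounded function
\begin{equation}
m(z,b)=w(x)\sum_{s<t}\Delta x_{ts}\{\tanh(y_t-\Delta x_{ts}'b)-\tanh(y_s)\}
\label{eq:m}
\end{equation}
thus has mean zero at $b=\beta_0$.

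\begin{proposition}[Identification]
\label{prop:id}
Each $P\in\cP$ has exactly one slope $\beta(P)$, the unique zero of $b\mapsto\E_Pm(Z,b)$. The map $\beta(\cdot)$ is weakly continuous on $\cP$. If Assumption~\ref{ass:rank} fails, the slope is not identified.
\end{proposition}

\subsection{The variance bound}

Fix $P\in\cP$. Let $\mathcal C$ be the space of tuples $h=(h_1,\ldots,h_T)$ of smooth, compactly supported functions of $(r,x)\in\R^{1+pT}$ such that $\sum_th_t=0$. Define
\[
Sh=\sum_{t=1}^Th_t(R_t,X),\qquad Dh=\E\sum_{t=1}^T\partial_rh_t(R_t,X)X_t .
\]
By \eqref{eq:obs}, $Sh$ is a moment function with conditional mean zero given $X$, and $-Dh$ is its expected gradient in the slope. We define the bound $\Sigma=\Sigma(P)$ by
\begin{equation}
c'\Sigma(P)c=\inf\{\E(Sh)^2:\ h\in\mathcal C,\ Dh=c\},\qquad c\in\R^p.
\label{eq:bound}
\end{equation}
Let $\Gamma$ be the closure of $\{(Dh,Sh):h\in\mathcal C\}$ in $\R^p\times L^2(P)$.

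\begin{lemma}[Influence function]
\label{lem:phi}
For every $P\in\cP$ there is $\varphi\in L^2(P)^p$ with $\E[\varphi\mid X]=0$ such that $(c,c'\varphi)\in\Gamma$ for all $c$ and \eqref{eq:bound} holds with $\Sigma=\E[\varphi\varphi']$. For every $(c,u)\in\Gamma$,
\begin{equation}
\E[\varphi u]=\Sigma c,\qquad \E u^2=c'\Sigma c+\E(u-c'\varphi)^2.
\label{eq:pyth}
\end{equation}
\end{lemma}

\section{Two-step minimum-distance estimation}
\label{sec:est}

\subsection{A convex first step}

The function \eqref{eq:m} is minus the gradient of a convex loss. Set
\[
\widetilde\beta=\argmin_{b\in\R^p}\sum_{i=1}^nw(X_i)\sum_{s<t}\big\{\log\cosh(Y_{it}-\Delta X_{its}'b)+\tanh(Y_{is})\Delta X_{its}'b\big\},
\]
with $\widetilde\beta=0$ if there is no unique minimizer.

\begin{proposition}[First-step rate]
\label{prop:pilot}
Let $P_n,P\in\cP$ and $P_n\to P$ weakly. Under sampling from $P_n$, $\widetilde\beta-\beta(P_n)=O_p(n^{-1/2})$.
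\end{proposition}

\subsection{Minimum distance on all stationarity restrictions}

Let $\gamma$ be the standard normal law on $\R^{1+pT}$. For $v\in\R^{1+pT}$ define $e_v\in L^2(\gamma)$ by $e_v(\omega)=\cos(\omega'v)+\sin(\omega'v)$, so that
\begin{equation}
\langle e_v,e_{\tilde v}\rangle=\exp(-\|v-\tilde v\|^2/2).
\label{eq:kernel}
\end{equation}
The moment function takes values in $\mathcal H=L^2(\gamma)^T$:
\[
g(z,b)=w(x)\Big(e_{(y_t-x_t'b,\,x)}-\frac1T\sum_{s=1}^Te_{(y_s-x_s'b,\,x)}\Big)_{t=1}^T .
\]
By \eqref{eq:obs}, $\E g(Z,\beta_0)=0$. Because of the weight $w$, the function $g$ and its first two derivatives in $b$ are bounded and continuous in $(z,b)$.

Write $\overline g(b)=n^{-1}\sum_ig(Z_i,b)$ and $g_i=g(Z_i,\widetilde\beta)$, and put
\[
\widehat G=-\partial_b\overline g(\widetilde\beta):\R^p\to\mathcal H,\qquad
\widehat\Omega=\frac1n\sum_{i=1}^ng_i\otimes g_i,\qquad
\widehat W=(\widehat\Omega+\lambda_nI)^{-1}.
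\]
Throughout, $\lambda_n>0$ is a deterministic sequence such that
\begin{equation}
\lambda_n\to0,\qquad n\lambda_n^4\to\infty ,
\label{eq:lambda}
\end{equation}
for instance $\lambda_n=n^{-1/5}$. The second step minimizes $\|\widehat W^{1/2}\{\overline g(\widetilde\beta)-\widehat G(b-\widetilde\beta)\}\|^2$ over $b$, which gives
\begin{equation}
\widehat\beta=\widetilde\beta+\widehat\Sigma\,\widehat G^*\widehat W\,\overline g(\widetilde\beta),\qquad
\widehat\Sigma=(\widehat G^*\widehat W\widehat G)^{-1}.
\label{eq:est}
\end{equation}
If the inverse does not exist, set $\widehat\Sigma=0$.

\subsection{Implementation}

Let $K$ be the $n\times n$ matrix with entries $\langle g_i,g_j\rangle$, and let $L$ be the $n\times p$ matrix with rows $(\widehat G^*g_i)'$. The Woodbury identity gives
\[
\widehat\Sigma=\lambda_n\{\widehat G^*\widehat G-L'(K+n\lambda_nI)^{-1}L\}^{-1},\qquad
\widehat\beta=\widetilde\beta+\widehat\Sigma L'(K+n\lambda_nI)^{-1}\1_n .
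\]
The entries of $K$, $L$, and $\widehat G^*\widehat G$ are finite weighted sums of the kernel \eqref{eq:kernel} and its derivatives. Neither numerical integration nor density estimation is involved.

\section{Limit theory and inference}
\label{sec:limit}

\subsection{Asymptotic distribution}

\begin{theorem}[Asymptotic normality whenever the slope is identified]
\label{thm:limit}
Let $P\in\cP$.
\begin{enumerate}[label=(\roman*)]
\item Under $P$, $\widehat\Sigma\toP\Sigma(P)$ and
\[
\sqrt n(\widehat\beta-\beta_0)=\frac1{\sqrt n}\sum_{i=1}^n\varphi(Z_i)+o_p(1)\toD N(0,\Sigma(P)).
\]
\item Let $P_n\in\cP$ converge weakly to $P$. Every subsequence has a further subsequence along which, under $P_n$, $\sqrt n\{\widehat\beta-\beta(P_n)\}\toD N(0,\Lambda)$ for some $\Lambda\preceq\Sigma(P)$.
\item If also $\|P_n-P\|_{\TV}=O(n^{-1/2})$, the whole sequence converges to $N(0,\Sigma(P))$.
\end{enumerate}
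\end{theorem}

\begin{corollary}[Wald intervals]
\label{cor:wald}
Let $c\ne0$ and $z>0$, and let $\Phi$ be the standard normal distribution function. For every weakly compact $\mathcal Q\subset\cP$,
\[
\liminf_{n\to\infty}\inf_{Q\in\mathcal Q}Q\Big\{|c'\widehat\beta-c'\beta(Q)|\le z(c'\widehat\Sigma c/n)^{1/2}\Big\}\ge2\Phi(z)-1 .
\]
At each $P$ with $c'\Sigma(P)c>0$ the coverage converges to $2\Phi(z)-1$.
\end{corollary}

\subsection{Optimality at every distribution}

Let $\ell:\R^p\to[0,\infty)$ be bounded and continuous, with sublevel sets that are convex and symmetric about zero. Let $\mathcal U_\delta$ be the set of laws in $\cP$ within distance $\delta$ of $P$. The distance may be either total variation or the Prokhorov distance, which metrizes weak convergence. For an estimator $\check\beta$, define
\[
\mathcal R_{n,\delta}(\check\beta)=\sup_{Q\in\mathcal U_\delta}\E_Q\,\ell\big(\sqrt n\{\check\beta-\beta(Q)\}\big).
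\]

\begin{theorem}[Exact local minimax risk]
\label{thm:lam}
For every $P\in\cP$ and either distance,
\[
\lim_{\delta\downarrow0}\liminf_{n\to\infty}\inf_{\check\beta}\mathcal R_{n,\delta}(\check\beta)
=\lim_{\delta\downarrow0}\limsup_{n\to\infty}\mathcal R_{n,\delta}(\widehat\beta)
=\int\ell\,dN(0,\Sigma(P)).
\]
\end{theorem}

The lower bound needs submodels that move the slope while keeping the $T$ conditional distributions exactly equal. We construct them under the following condition. It is not assumed in Theorem~\ref{thm:lam}, because it can be enforced by mixing $P$ with a small amount of a serially independent law.

\begin{assumption}[Nondegenerate dependence]
\label{ass:gap}
There is $\kappa>0$ such that $\E\{\sum_tk_t(R_t,X)\}^2\ge\kappa\sum_t\E k_t(R_t,X)^2$ for all $k_1,\ldots,k_T$ in $\mathcal L=\{k\in L^2(F):\E[k\mid X]=0\}$.
\end{assumption}

For $T=2$ this says that the conditional maximal correlation of $R_1$ and $R_2$ is bounded away from one. We call a path of laws $\mu_\eps$, $\eps\downarrow0$, \emph{differentiable} at $\mu$ with score $\zeta$ if $\int\{\eps^{-1}(d\mu_\eps^{1/2}-d\mu^{1/2})-\frac12\zeta\,d\mu^{1/2}\}^2\to0$. An estimator is \emph{regular} at $P$ if $\sqrt n\{\check\beta-\beta(P_{1/\sqrt n})\}$ has the same limit law under $P_{1/\sqrt n}$ for all differentiable paths in $\cP$ through $P$.

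\begin{proposition}[Least favorable paths and semiparametric efficiency]
\label{prop:path}
Let $P\in\cP$ satisfy Assumption~\ref{ass:gap}.
\begin{enumerate}[label=(\roman*)]
\item For each $c\in\R^p$ there is a path $P_\eps\in\cP$, differentiable at $P$ with score $c'\varphi$, such that $\beta(P_\eps)=\beta_0+\eps\Sigma c$.
\item The limit law of every regular estimator is the convolution of $N(0,\Sigma)$ with a probability law. The estimator $\widehat\beta$ is regular with limit $N(0,\Sigma)$.
\end{enumerate}
\end{proposition}

\begin{example}[Differentiable paths can miss the bound]
\label{ex:singular}
Take $T=3$, $p=1$, $X=x_0=(-1,0,1)'$, and $\beta_0=0$. Let $Y_t=\xi_tU$, where $U$ is standard normal and the $\xi_t$ are fair signs, all independent. The tuple $h_t=(t-2)r/2$ has $Dh=1$ and $\E(Sh)^2=1/2$, and it is admissible by \eqref{eq:cutoff} below. Gaussian integration by parts gives $\E[(R_3-R_1)Sh]=Dh$ for all $h\in\mathcal C$, so $\E(Sh)^2\ge(Dh)^2/2$. Hence $\Sigma=1/2$.

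Every $Q\in\cP$ with slope $b$ satisfies
\[
\E_Q[\1(X=x_0)(\cos Y_1+\cos Y_3-2\cos Y_2)]=2(\cos b-1)\,\E_Q[\1(X=x_0)\cos Y_2].
\]
The integrand on the left vanishes $P$-almost surely. Along a differentiable path the mass singular to $P$ is $o(\eps^2)$, so the left side is $o(\eps^2)$. The expectation on the right tends to $e^{-1/2}$, and $b\to0$ by Proposition~\ref{prop:id}. Thus $b=o(\eps)$ on every such path. The tangent-space bound is zero, although Theorem~\ref{thm:lam} shows that the minimax variance is $1/2$.
\end{example}

\subsection{Comparison with quantile projections}

\begin{proposition}[Dominance]
\label{prop:dom}
Suppose Assumptions 3--6 of \citet{kt}, the conditions of their Theorem 3, hold at finitely many quantile indices. Let $\Sigma_{\mathrm{QP}}$ be the asymptotic variance of a minimum-distance combination of their contrasts at these indices, with any positive definite limiting weight. Then $\Sigma(P)\preceq\Sigma_{\mathrm{QP}}$.
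\end{proposition}

\begin{example}[Gaussian disturbances]
Let $T=2$ and $p=1$, with $\E[XX']$ nonsingular and $X$ having more than two moments. Given $X$, let $(R_1,R_2)$ be normal with a common mean linear in $X$, variance $\sigma^2$, and correlation $\varrho\in(-1,1)$. Integration by parts gives $\E[\Delta X_{21}(R_2-R_1)Sh]=2\sigma^2(1-\varrho)Dh$. As in Example~\ref{ex:singular}, it follows that $\Sigma=2\sigma^2(1-\varrho)/\E\Delta X_{21}^2$, the variance of the within estimator.

The two centered residuals differ in sign with probability $\arccos(\varrho)/\pi$. The difference of the two median projections therefore has asymptotic covariance $2\sigma^2\arccos(\varrho)(\E[XX'])^{-1}$. With optimal weighting at the median,
\[
\Sigma_{\mathrm{QP}}/\Sigma=\arccos(\varrho)/(1-\varrho).
\]
This ratio diverges as $\varrho\to1$, which happens when the variance of a normal individual effect grows.
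\end{example}

\begin{remark}[Infinite information]
Step 1 of the proof of Proposition~\ref{prop:path} shows that $\Sigma=0$ if almost every $F_x$ lacks an absolutely continuous density on $\R$. With $A=0$ and i.i.d.\ uniform disturbances independent of $X$, for example, $\widehat\beta-\beta_0=o_p(n^{-1/2})$. The within and quantile-projection estimators have positive asymptotic variances in that case.
\end{remark}

\begin{remark}[Scope]
Our estimator uses all of \eqref{eq:obs}. That of \citet{kt} remains consistent when only the chosen projections are equal across periods. Our results are also first-order: we give no rule for choosing $\lambda_n$ in a particular sample and no finite-sample comparison.
\end{remark}

\section{Uniformity over the individual effects}
\label{sec:global}

The preceding results are uniform near each law of the observables. They do not cover sequences along which the individual effects become more and more dispersed. To study these, fix a law of $X$ that has bounded support and satisfies Assumption~\ref{ass:rank}. For $0<\alpha\le2$, let $\cP_\alpha$ consist of the laws of $Z$ generated by \eqref{eq:model}--\eqref{eq:stat} with this law of $X$, with $\|\beta_0\|\le1$ and $\E|V_t|^\alpha\le1$, and with any individual effect. Put
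\[
r_n=\begin{cases}n^{-(\alpha-1)/\alpha},&1<\alpha\le2,\\ 1/\log n,&\alpha=1,\\ 1,&0<\alpha<1.\end{cases}
\]
For $\alpha\ge1$ define, with a generalized inverse if necessary,
\begin{equation}
\overline\beta=\Big(\sum_{i}\sum_{s<t}\Delta X_{its}\Delta X_{its}'\Big)^{-1}\sum_{i}\sum_{s<t}\Delta X_{its}\,\psi_n(Y_{it}-Y_{is}).
\label{eq:within}
\end{equation}
For $\alpha>1$ take $\psi_n(y)=y$, which gives the within estimator. For $\alpha=1$ take
\[
\psi_n(y)=y\,\tau_n(y),\qquad \tau_n(y)=\Big(1-\frac{\log\max(1,|y|)}{\log\sqrt n}\Big)_+ .
\]
For $\alpha<1$ set $\overline\beta=0$.

\begin{theorem}[Minimax rate over all individual effects]
\label{thm:global}
Let $0<\alpha\le2$.
\begin{enumerate}[label=(\roman*)]
\item There is $c_0>0$ such that, for all $n\ge2$,
\[
\inf_{\check\beta}\sup_{Q\in\cP_\alpha}Q\{\|\check\beta-\beta(Q)\|\ge c_0r_n\}\ge1/4 .
\]
\item The estimator $\overline\beta$ attains this rate:
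\[
\lim_{M\to\infty}\limsup_{n\to\infty}\sup_{Q\in\cP_\alpha}Q\{\|\overline\beta-\beta(Q)\|>Mr_n\}=0.
\]
\end{enumerate}
\end{theorem}

\begin{remark}[Robustness to heavy tails]
In the laws used for part (i), $A$ is normal and independent of $(X,V)$, and $V$ is bounded for each $n$. Each $R_t$ thus has a smooth positive conditional density and all moments. The advantage in rate that quantile projections and $\widehat\beta$ have over least squares under infinite variance therefore depends on the dispersion of the individual effects. In the worst case over that dispersion, the within estimator is rate optimal for every $\alpha\in(1,2]$.
\end{remark}

\begin{remark}[Stationarity and mean independence]
Suppose \eqref{eq:stat} is replaced by $\E[V_t\mid X,A]=0$. Let $\xi$ be independent of $X$, have mean zero, and take two values, one being $-1$ with probability $1-1/(2n)$. Then $\E|\xi|\le2$. With $A=0$, the slope $b$ with $V_t=X_t'b\,\xi$ and the slope $0$ with $V_t=0$ produce the same sample with probability at least $1/2$. Taking $b$ small and fixed rules out uniform consistency at $\alpha=1$. The rate $1/\log n$ is thus a consequence of stationarity.
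\end{remark}

\section{Conclusion}
\label{sec:conc}

In the stationary location model, identification is enough for $\sqrt n$ estimation, for Wald inference, and for exact local minimax optimality of a single estimator. The bound is given by \eqref{eq:bound} at every distribution, including those without moments or densities and those with degenerate serial dependence. Moments of the disturbance matter again once a guarantee is required for all distributions of the individual effect. The first moment is then the boundary among power moments for uniform consistency.

\appendix

\section{Proofs}

The letter $C$ denotes finite constants that do not depend on $n$, $\lambda$, or $\eps$.

\subsection{Proofs for identification and the variance bound}

\begin{proof}[Proof of Propositions \ref{prop:id} and \ref{prop:pilot}]
If Assumption~\ref{ass:rank} fails at $a$, then $X_t'a$ does not depend on $t$ and can be moved into $A$. Hence $\beta_0+a$ generates the same law.

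Let $P\in\cP$ have a slope $\beta_0$, and put $M=\|\beta_0\|+2$. The matrix $-\partial_bm(z,b)$ is positive semidefinite for all $b$. For $\|b\|\le M$ it dominates
\[
H(z)=w(x)\sum_{s<t}\operatorname{sech}^2(|y_t|+M\|\Delta x_{ts}\|)\,\Delta x_{ts}\Delta x_{ts}',
\]
which is bounded and continuous. For any law $Q$, let $\nu_Q$ be the least eigenvalue of $\E_QH$ and let $m_Q(b)=\E_Qm(Z,b)$. Assumption~\ref{ass:rank} gives $\nu_P>0$. For $\|b\|\le M-1$, a unit vector $u$, and $\rho>0$,
\[
u'm_Q(b+\rho u)\le\|m_Q(b)\|-\nu_Q\min(\rho,1).
\]
Since $-m_Q$ is the gradient of a convex function, for such $b$ we obtain:
\begin{equation}
\text{if }\|m_Q(b)\|<\nu_Q,\text{ then $m_Q$ has a zero, and all zeros lie within }\|m_Q(b)\|/\nu_Q\text{ of }b.
\label{eq:zero}
\end{equation}
Taking $(Q,b)=(P,\beta_0)$ proves uniqueness. Taking $(P_n,\beta_0)$ proves continuity, because $\nu_{P_n}\to\nu_P$ and $m_{P_n}(\beta_0)\to0$. Finally, let $Q$ be the empirical law of a sample from $P_n$ and let $b=\beta(P_n)$. By Chebyshev's inequality, $\nu_Q\toP\nu_P$ and $m_Q(b)=O_p(n^{-1/2})$. The sample criterion is strictly convex when $\nu_Q>0$, so \eqref{eq:zero} proves Proposition~\ref{prop:pilot}.
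\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:phi}]
Suppose $\zeta\in L^2(P)$ and $a\in\R^p$ satisfy $\E[\zeta Sh]=a'Dh$ for all $h\in\mathcal C$. Let $\zeta_t(R_t,X)=\E[\zeta\mid R_t,X]$. Take $h_t=-h_s=\chi(x)k(r)$, with the other components zero. Let $\chi$ range over $C_c^\infty(\R^{pT})$, and let $k$ range over a countable subset of $C_c^\infty(\R)$ that is dense for the norm $\|k\|_\infty+\|\partial_rk\|_\infty$. It follows that, outside one null set of $x$,
\begin{equation}
\int(\zeta_t-\zeta_s)k\,dF_x=\Delta x_{ts}'a\int\partial_rk\,dF_x\qquad\text{for all }s,t\text{ and }k\in C_c^\infty(\R).
\label{eq:weak}
\end{equation}
Apply this with $\zeta=0$. A probability measure on $\R$ cannot have distributional derivative zero. Hence $a'Dh=0$ for all $h$ forces $\Delta X_{ts}'a=0$ almost surely for all $s,t$, and so $a=0$. Thus $D$ maps onto $\R^p$.

Choose $h^j\in\mathcal C$ such that $Dh^j$ is the $j$th unit vector. Let $\mathcal N=\{u:(0,u)\in\Gamma\}$, a closed subspace, and let $\varphi_j$ be the projection of $Sh^j$ on $\mathcal N^\perp$. Then $(c,c'\varphi)\in\Gamma$ for all $c$, and in particular $\E[\varphi\mid X]=0$. If $(c,u)\in\Gamma$, then $u-c'\varphi$ belongs to $\mathcal N$ and is orthogonal to $\varphi$. This gives \eqref{eq:pyth} with $\Sigma=\E[\varphi\varphi']$.

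Finally, take a sequence in $\mathcal C$ along which $(Dh,Sh)\to(c,c'\varphi)$. Adding $\sum_j(c-Dh)_jh^j$ to $h$ enforces $Dh=c$ without changing the limit. Together with \eqref{eq:pyth}, this proves \eqref{eq:bound}.
\end{proof}

Compact support can be dispensed with. If $h$ is smooth and $\sum_th_t=0$, then
\begin{equation}
h_t\in L^2(F)\text{ and }\|x\|\,\partial_rh_t\in L^1(F)\text{ for all }t\quad\Longrightarrow\quad(Dh,Sh)\in\Gamma .
\label{eq:cutoff}
\end{equation}
To see this, multiply $h$ by $\chi_M(r,x)=\chi(r/M,x/M)$, where $\chi\in C_c^\infty$ equals one near the origin. The functions $\|x\|\partial_r\chi_M$ are uniformly bounded and tend to zero pointwise, so dominated convergence applies as $M\to\infty$.

\subsection{Regularization}

For $P\in\cP$ let $G=-\E\,\partial_bg(Z,\beta_0)$ and $\Omega=\E[g(Z,\beta_0)\otimes g(Z,\beta_0)]$. For any positive semidefinite $\Omega$, injective $G$, and $\lambda\in(0,1]$, define
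\[
W=(\Omega+\lambda I)^{-1},\quad \Sigma_\lambda=(G^*WG)^{-1},\quad B=WG\Sigma_\lambda,\quad \Lambda=B^*\Omega B=\Sigma_\lambda-\lambda B^*B .
\]
Then $G^*B=I$, and $f=Bc$ attains the minimum in
\begin{equation}
c'\Sigma_\lambda c=\min\{\langle f,\Omega f\rangle+\lambda\|f\|^2:\ f\in\mathcal H,\ G^*f=c\}.
\label{eq:ridge}
\end{equation}

\begin{lemma}[The moments exhaust the model]
\label{lem:dense}
For $P\in\cP$, the pairs $(G^*f,\langle f,g(Z,\beta_0)\rangle)$, $f\in\mathcal H$, form a dense subspace of $\Gamma$. The operator $G$ is injective. As $\lambda\downarrow0$, $\Sigma_\lambda$ decreases to $\Sigma(P)$ and $B^*g(Z,\beta_0)\to\varphi$ in $L^2(P)$.
\end{lemma}

\begin{proof}
For $f\in\mathcal H$ put $\tilde f_t(v)=\langle f_t,e_v\rangle$ and $h_t=w(\tilde f_t-T^{-1}\sum_s\tilde f_s)$. Then $(G^*f,\langle f,g\rangle)=(Dh,Sh)$. Each $\tilde f_t$ is smooth and bounded with bounded derivatives, so this pair is in $\Gamma$ by \eqref{eq:cutoff}.

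Conversely, let $h\in\mathcal C$. Fourier inversion gives real Schwartz functions $\eta_t$ such that $(h_t/w)(v)=\int e_v(\omega)\eta_t(\omega)\,d\omega$. Let $f_t$ be $\eta_t\1(\|\omega\|\le M)$ divided by the density of $\gamma$. As $M\to\infty$, $\tilde f_t\to h_t/w$ and $\partial_r\tilde f_t\to\partial_rh_t/w$ uniformly. Since $w(x)\|x\|$ is bounded, $(G^*f,\langle f,g\rangle)\to(Dh,Sh)$. This proves density.

In particular $G^*$ is onto, so $G$ is injective. The correction at the end of the proof of Lemma~\ref{lem:phi} shows that $\inf\{\langle f,\Omega f\rangle:G^*f=c\}=c'\Sigma c$. Hence $\Sigma_\lambda\downarrow\Sigma$ by \eqref{eq:ridge}. By \eqref{eq:pyth},
\[
\E(c'B^*g-c'\varphi)^2=c'(\Lambda-\Sigma)c\le c'(\Sigma_\lambda-\Sigma)c\to0.\qedhere
\]
\end{proof}

\begin{lemma}[Perturbation]
\label{lem:pert}
Let $G_0:\R^p\to\mathcal H$ have least singular value $\sigma_0>0$. Consider the pairs $(\Omega,G)$ with $0\preceq\Omega\preceq C_0I$ and $\|G-G_0\|\le\sigma_0/2$. On this set, $\|\Sigma_\lambda\|\le C$ and $\|B\|\le C\lambda^{-1/2}$. In operator norm, $B$ is Lipschitz in $(\Omega,G)$ with constant $C\lambda^{-3/2}$, and $\Sigma_\lambda$ and $\Lambda$ are Lipschitz with constant $C\lambda^{-1}$.
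\end{lemma}

\begin{proof}
The first two bounds follow from $W\succeq(C_0+1)^{-1}I$ and $\lambda B^*B\preceq\Sigma_\lambda$. The set is convex. Differentiating along a segment gives
\begin{align*}
\dot\Sigma_\lambda&=B^*\dot\Omega B-\Sigma_\lambda\dot G^*B-B^*\dot G\Sigma_\lambda,\\
\dot B&=(W-WG\Sigma_\lambda G^*W)(\dot G\Sigma_\lambda-\dot\Omega B)-B\dot G^*B .
\end{align*}
Since $W^{1/2}G\Sigma_\lambda G^*W^{1/2}$ is an orthogonal projection, $\|W-WG\Sigma_\lambda G^*W\|\le\lambda^{-1}$. The claims for $\Sigma_\lambda$ and $B$ follow, and the claim for $\Lambda$ follows from $\Lambda=\Sigma_\lambda-\lambda B^*B$.
\end{proof}

\subsection{Asymptotic theory}

\begin{proof}[Proof of Theorem \ref{thm:limit}]
Let $P_n\to P$ weakly in $\cP$. A subscript $n$ on $\beta,G,\Omega,B,\Lambda$ indicates evaluation at $P_n$ and $\lambda_n$, and $\Sigma_n=\Sigma_{\lambda_n}(P_n)$. We have $\beta_n\to\beta_0$. By Skorokhod's representation and bounded convergence, $G_n\to G$ and $\Omega_n\to\Omega$ in norm.

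The functions $g$, $\partial_bg$, and $g\otimes g$ are bounded and Lipschitz in $b$, the last two in Hilbert--Schmidt norm. Proposition~\ref{prop:pilot} and Chebyshev's inequality in Hilbert space give, under $P_n$,
\[
\|\overline g(\beta_n)\|+\|\widehat G-G_n\|+\|\widehat\Omega-\Omega_n\|=O_p(n^{-1/2}).
\]
Let $\widehat B=\widehat W\widehat G\widehat\Sigma$. With probability tending to one, Lemma~\ref{lem:pert} applies to $(\widehat\Omega,\widehat G)$ and $(\Omega_n,G_n)$, and $\widehat B^*\widehat G=I$. Taylor's formula gives $\overline g(\beta_n)=\overline g(\widetilde\beta)+\widehat G(\widetilde\beta-\beta_n)+O_p(n^{-1})$. By \eqref{eq:est}, therefore,
\[
\widehat\beta-\beta_n=\widehat B^*\overline g(\beta_n)+O_p(\lambda_n^{-1/2}n^{-1}).
\]
Moreover $\|\widehat B-B_n\|=O_p(\lambda_n^{-3/2}n^{-1/2})$ and $\|\widehat\Sigma-\Sigma_n\|=O_p(\lambda_n^{-1}n^{-1/2})$. Using \eqref{eq:lambda},
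\begin{equation}
\sqrt n(\widehat\beta-\beta_n)=\frac1{\sqrt n}\sum_{i=1}^nB_n^*g(Z_i,\beta_n)+o_p(\lambda_n^{1/2}),\qquad\widehat\Sigma=\Sigma_n+o_p(\lambda_n).
\label{eq:expansion}
\end{equation}
The summands have mean zero, covariance $\Lambda_n\preceq\Sigma_n$, and norm at most $C\lambda_n^{-1/2}=o(\sqrt n)$.

Part (i) follows from \eqref{eq:expansion} with $P_n=P$ and Lemma~\ref{lem:dense}.

For (ii), pass to a subsequence along which $\Lambda_n$ converges, say to $\Lambda$. Lindeberg's theorem gives the limit $N(0,\Lambda)$. For fixed $\lambda$ and large $n$, \eqref{eq:ridge} gives $\Lambda_n\preceq\Sigma_n\preceq\Sigma_\lambda(P_n)$, and $\Sigma_\lambda(P_n)\to\Sigma_\lambda(P)$ by Lemma~\ref{lem:pert}. Letting $\lambda\downarrow0$ yields $\Lambda\preceq\Sigma(P)$.

For (iii), \eqref{eq:zero} gives $\beta_n-\beta_0=O(n^{-1/2})$, so $\|G_n-G\|+\|\Omega_n-\Omega\|=O(n^{-1/2})$. By Lemma~\ref{lem:pert}, $\Lambda_n$ differs by $o(1)$ from its counterpart at $(P,\lambda_n)$. That matrix tends to $\Sigma(P)$ by Lemma~\ref{lem:dense}.
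\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:wald}]
By compactness it suffices to consider weakly convergent sequences in $\mathcal Q$. Since $G_n^*(\Omega_n+\lambda_nI)^{-1}G_n\preceq C\lambda_n^{-1}I$, we have $\sigma_n^2:=c'\Sigma_nc\ge\lambda_n/C$. After division by $\sigma_n$ the remainder in \eqref{eq:expansion} is still $o_p(1)$, and $c'\widehat\Sigma c/\sigma_n^2\toP1$. The variables $c'B_n^*g(Z_i,\beta_n)/\sigma_n$ have variance at most one and are bounded by $C/\lambda_n=o(\sqrt n)$. The $t$-statistic is therefore tight, and each of its subsequential limits is $N(0,v)$ with $v\le1$. The last claim follows from Theorem~\ref{thm:limit}(i).
\end{proof}

\subsection{Proofs of optimality}

We use a description of differentiability in terms of total variation. Descriptions of this kind appear in \citet{pfanzagl}; we prove the version needed here.

\begin{lemma}
\label{lem:dqm}
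Let $\mu$ and $\mu_\eps$ be laws of a random vector that includes $X$, and let $\zeta\in L^2(\mu)$.
\begin{enumerate}[label=(\alph*)]
\item The path $\mu_\eps$ is differentiable at $\mu$ with score $\zeta$ if and only if there are $v_\eps\to\zeta$ in $L^2(\mu)$ such that
\begin{equation}
\|\mu_\eps-(1+\eps v_\eps)\mu\|_{\TV}=o(\eps^2).
\label{eq:tv}
\end{equation}
If the path preserves the law of $X$, one can take $\E[v_\eps\mid X]=0$.
\item If $v_\eps\to\zeta$ in $L^2(\mu)$ and $\E[v_\eps\mid X]=0$, there are probability laws $\mu_\eps\ll\mu$ that preserve the law of $X$ and satisfy \eqref{eq:tv}.
\end{enumerate}
\end{lemma}

\begin{proof}
If $v_\eps$ converges in $L^2(\mu)$, then $\int v_\eps^2\1(|\eps v_\eps|>1/4)\,d\mu\to0$. Thus $u_\eps=v_\eps\1(|\eps v_\eps|\le1/4)$ has the same limit, and
\begin{equation}
\eps\int|v_\eps-u_\eps|\,d\mu\le4\eps^2\int v_\eps^2\1(|\eps v_\eps|>1/4)\,d\mu=o(\eps^2).
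\label{eq:trunc}
\end{equation}
For (b), take $\mu_\eps=\{1+\eps(u_\eps-\E[u_\eps\mid X])\}\mu$ and note that $\E[u_\eps\mid X]=\E[u_\eps-v_\eps\mid X]$.

For (a), suppose first that \eqref{eq:tv} holds. By \eqref{eq:trunc}, $\mu_\eps$ is within $o(\eps^2)$ of the positive measure $(1+\eps u_\eps)\mu$ in total variation, hence within $o(\eps)$ in Hellinger distance. Also $\eps^{-1}(\sqrt{1+\eps u_\eps}-1)=u_\eps/(1+\sqrt{1+\eps u_\eps})\to\zeta/2$ in $L^2(\mu)$. This is differentiability.

Conversely, differentiability means that $\mu_\eps$ is the sum of a singular part of mass $o(\eps^2)$ and $(1+\eps k_\eps/2)^2\mu$, where $k_\eps\to\zeta$ in $L^2(\mu)$. Take $v_\eps=k_\eps+\frac14\eps k_\eps^2\1(|\eps k_\eps|\le1/4)$. The added term is bounded by $|k_\eps|$ and tends to zero in probability, hence in $L^2$. The first sentence of the proof, applied to $k_\eps$, gives \eqref{eq:tv}. If the law of $X$ is preserved, \eqref{eq:tv} shows that $\E[v_\eps\mid X]$ is $o(\eps)$ in $L^1$. It converges in $L^2$, necessarily to zero, and may be subtracted from $v_\eps$.
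\end{proof}

We also use the following case of Theorems 25.20 and 25.21 of \citet{vdv}. Suppose that for each $c\in\R^p$ there is a differentiable path $P_{\eps,c}$ through $P$ with score $c'\varphi$ and with $\beta(P_{\eps,c})=\beta(P)+\eps\E[\varphi\varphi']c$. Then the limit law of any regular estimator has $N(0,\E[\varphi\varphi'])$ as a convolution factor. Moreover, every sequence of estimators satisfies
\begin{equation}
\sup_{\substack{I\subset\R^p\\ I\text{ finite}}}\liminf_{n\to\infty}\max_{c\in I}\E_{P_{1/\sqrt n,c}}\,\ell\big(\sqrt n\{\check\beta-\beta(P_{1/\sqrt n,c})\}\big)\ge\int\ell\,dN(0,\E[\varphi\varphi']).
\label{eq:hajek}
\end{equation}

\begin{proof}[Proof of Proposition \ref{prop:path}]
Put $\zeta=c'\varphi$ and $a=\Sigma c$. By \eqref{eq:pyth}, $\E[\zeta Sh]=a'Dh$ for all $h\in\mathcal C$, so \eqref{eq:weak} holds. Let $\overline\zeta=T^{-1}\sum_t\zeta_t\in\mathcal L$, $\overline x=T^{-1}\sum_tx_t$, and $d_t(x)=(x_t-\overline x)'a$.

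\emph{Step 1: smoothness of $F_x$.} This step does not use Assumption~\ref{ass:gap}. Averaging \eqref{eq:weak} over $s$ gives $\int(\zeta_t-\overline\zeta)k\,dF_x=d_t\int\partial_rk\,dF_x$. Where $d_t(x)=0$, it follows that $\zeta_t=\overline\zeta$, $F_x$-almost everywhere. Where $d_t(x)\neq0$, the distributional derivative of $F_x$ is the finite signed measure $-(\zeta_t-\overline\zeta)F_x/d_t$. Hence $F_x$ has a density $f$ of bounded variation. The derivative is then an integrable function, so $f$ is absolutely continuous with $d_t\partial_rf=-(\zeta_t-\overline\zeta)f$. Differentiating $\sqrt{f+\eta}$ and letting $\eta\downarrow0$ shows, by dominated convergence, that $\sqrt f$ is locally absolutely continuous and
\begin{equation}
-d_t\,\partial_r\sqrt f=\tfrac12(\zeta_t-\overline\zeta)\sqrt f .
\label{eq:root}
\end{equation}

\emph{Step 2: the target marginals.} By Lemma~\ref{lem:dqm} there is a path $F_\eps\ll F$ with score $\overline\zeta$ that preserves the law $P_X$ of $X$. Let $F_{t,\eps}$ be its image under $(r,x)\mapsto(r+\eps d_t(x),x)$. We claim that $F_{t,\eps}$ is differentiable at $F$ with score $\zeta_t$.

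On $\{d_t=0\}$ the two paths and the two scores coincide. On $\{d_t\ne0\}$, the translations $\Theta_\eps k(r,x)=k(r-\eps d_t(x),x)$ form a strongly continuous group of isometries of $L^2(dr\otimes P_X)$. In this space \eqref{eq:root} gives
\[
\eps^{-1}(\Theta_\eps\sqrt f-\sqrt f)=\int_0^1\Theta_{u\eps}\big[\tfrac12(\zeta_t-\overline\zeta)\sqrt f\,\big]du\longrightarrow\tfrac12(\zeta_t-\overline\zeta)\sqrt f .
\]
The root density of $F_\eps$ is $\sqrt f+\frac12\eps\overline\zeta\sqrt f+o(\eps)$. Applying $\Theta_\eps$ yields $\sqrt f+\frac12\eps\zeta_t\sqrt f+o(\eps)$, which proves the claim. By Lemma~\ref{lem:dqm}(a), there are $v_{t,\eps}\to\zeta_t$ in $\mathcal L$ with $\|F_{t,\eps}-(1+\eps v_{t,\eps})F\|_{\TV}=o(\eps^2)$.

\emph{Step 3: a joint law with nearly these marginals.} Regard $S$ as a bounded operator from $\mathcal L^T$ to $L^2(P)$. If $\E[u\mid X]=0$, then $S^*u=(\E[u\mid R_t,X])_t$. Assumption~\ref{ass:gap} says that $S^*S\succeq\kappa I$. Define
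\[
v_\eps=\zeta+S(S^*S)^{-1}(v_{t,\eps}-\zeta_t)_{t=1}^T .
\]
Then $v_\eps\to\zeta$ in $L^2(P)$, $\E[v_\eps\mid X]=0$, and $\E[v_\eps\mid R_t,X]=v_{t,\eps}$. Lemma~\ref{lem:dqm}(b) supplies a law $Q_\eps$ that preserves $P_X$ and is within $o(\eps^2)$ of $(1+\eps v_\eps)P$. The law $Q_{t,\eps}$ of $(R_t,X)$ under $Q_\eps$ is thus within $o(\eps^2)$ of $F_{t,\eps}$. Here and below, $R_t$ still denotes $Y_t-X_t'\beta_0$.

\emph{Step 4: exact stationarity.} Draw $(X,R)$ from $Q_\eps$. For each $t$, keep $R_t$ with probability $\min\{1,(dF_{t,\eps}/dQ_{t,\eps})(R_t,X)\}$. Otherwise redraw it from the normalized conditional distribution, given $X$, of the measure $(F_{t,\eps}-Q_{t,\eps})^+$. The measures $F_{t,\eps}$ and $Q_{t,\eps}$ have the same $X$-marginal, so this is their maximal coupling given $X$. The new pair $(R_t,X)$ has law exactly $F_{t,\eps}$, and the probability of any redraw is $o(\eps^2)$.

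The resulting law $P_\eps$ of $Z$ is differentiable with score $\zeta$ by Lemma~\ref{lem:dqm}(a). Under it,
\[
Y_t-X_t'(\beta_0+\eps a)=R_t-\eps d_t(X)-\eps\overline X'a ,
\]
and $(R_t-\eps d_t(X),X)$ has law $F_\eps$ for every $t$. Thus $P_\eps\in\cP$ with slope $\beta_0+\eps a$. This proves (i).

The convolution statement in (ii) now follows from the result quoted above. Along any differentiable path, $\|P_{1/\sqrt n}-P\|_{\TV}=O(n^{-1/2})$, so $\widehat\beta$ is regular by Theorem~\ref{thm:limit}(iii).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lam}]
By Anderson's lemma \citep[Lemma 8.5]{vdv}, $\int\ell\,dN(0,\Lambda)$ is nondecreasing in $\Lambda$ for the order $\preceq$.

Suppose the middle expression in the theorem exceeded the right side. There would then be $n_j\uparrow\infty$ and $Q_j\to P$ weakly in $\cP$ along which the risk of $\widehat\beta$ exceeds the right side by a fixed amount. Since $\ell$ is bounded and continuous, this contradicts Theorem~\ref{thm:limit}(ii).

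For the lower bound, let $P^\otimes$ be the law under which $X\sim P_X$ and $R_1,\ldots,R_T$ are i.i.d.\ $F_x$ given $X=x$. For $0<\eta<\min(1,\delta/2)$ put $P^\eta=(1-\eta)P+\eta P^\otimes$. This law belongs to $\cP$. It has the same slope and the same $F$ as $P$, and hence the same operator $D$.

Under $P^\otimes$ the variables $k_t(R_t,X)$ with $k_t\in\mathcal L$ are orthogonal, so $P^\eta$ satisfies Assumption~\ref{ass:gap} with $\kappa=\eta$. Since $P^\eta\ge(1-\eta)P$, \eqref{eq:bound} gives $\Sigma(P^\eta)\succeq(1-\eta)\Sigma(P)$. Also $\|P^\eta-P\|_{\TV}<\delta$, and total variation dominates the Prokhorov distance. Each of the paths through $P^\eta$ given by Proposition~\ref{prop:path} therefore lies in $\mathcal U_\delta$ for small $\eps$. Applying \eqref{eq:hajek} at $P^\eta$ to estimators that come within $1/n$ of the infimum gives
\[
\liminf_{n\to\infty}\inf_{\check\beta}\mathcal R_{n,\delta}(\check\beta)\ge\int\ell\,dN\big(0,(1-\eta)\Sigma(P)\big).
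\]
Let $\eta\downarrow0$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:dom}]
Nonsingularity of $\E[XX']$ implies Assumption~\ref{ass:rank}. In the notation of \citet{kt}, $X_t=E_t'X$, $U_t=R_t-X'\delta_0(q)$ is the projection residual, and $J_q=\E[f_{U\mid X}(0\mid X)XX']$. By their Theorem 3, the contrast for the pair $s\ne t$ at index $q$ has influence function
\[
\phi_{qst}=E_s'J_q^{-1}X\{\1(U_s>0)-\1(U_t>0)\}.
\]
Let $k$ be a smooth probability density supported in $[-1,1]$, with distribution function $\Psi$. Take $h_s=-h_t=c'E_s'J_q^{-1}x\,\Psi(\{r-x'\delta_0(q)\}/\eps)$, with the other components zero. Since $\E\|X\|^2<\infty$, \eqref{eq:cutoff} applies. The conditional density of $U_t$ is bounded near zero and continuous at zero. Dominated convergence as $\eps\downarrow0$ therefore gives $Sh\to c'\phi_{qst}$ in $L^2(P)$ and
\[
Dh\to\E[f_{U\mid X}(0\mid X)(X_s-X_t)X']J_q^{-1}E_sc=(E_s-E_t)'E_sc=c .
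\]
Thus $(c,c'\phi_{qst})\in\Gamma$ for every $c$. A minimum-distance combination has influence function $\phi=\sum M_{qst}\phi_{qst}$ with matrices satisfying $\sum M_{qst}=I$. By linearity $(c,c'\phi)\in\Gamma$, and \eqref{eq:pyth} completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm:global}}

\begin{proof}[Proof of part (i)]
\emph{Step 1: two stationary pairs.} For $j\ge0$ let $\theta_j\in\{0,1\}$ be the parity of $j$, and put
\[
u_j=(-1)^j(2^{j+1}-1),\qquad z_j=\theta_j+u_j .
\]
The $z_j$ are the distinct numbers $1,-2,7,-14,31,\ldots$, and they satisfy $z_{j+1}=\theta_j-2u_j$. Let $J$ be the least integer with $4^J\ge4Tn$.

For $\theta\in\{0,1\}$, define the law of a pair $(U_1^\theta,U_2^\theta)$ as follows. For each $j<2J$ with $\theta_j=\theta$, put mass $2^{-j-2}$ on each of the three points
\[
(-u_j,0),\qquad(0,u_j),\qquad(u_j,-u_j).
\]
Put the remaining mass on $(0,0)$. It equals $4^{-J}$ for $\theta=0$ and exceeds $1/2$ for $\theta=1$. Each triple is a cycle, so $U_1^\theta$ and $U_2^\theta$ have the same law.

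Let $\Delta^\theta=\theta+U_2^\theta-U_1^\theta$. The $j$th triple contributes mass $2^{-j-1}$ at $z_j$ and mass $2^{-j-2}$ at $z_{j+1}$ to the law of $\Delta^\theta$. For $\theta=1$ the point $(0,0)$ contributes mass at least $1/2$ at $z_0=1$. Hence both laws give mass at least $2^{-j-1}$ to $z_j$ for every $j<2J$. They can therefore be coupled so that $\Delta^0=\Delta^1$ with probability at least $1-4^{-J}$. In each of the three ranges of $\alpha$,
\begin{equation}
\E|U_1^\theta|^\alpha\le\sum_{j=1}^{2J}2^{j(\alpha-1)}\le Cr_n^{-\alpha}.
\label{eq:moment}
\end{equation}

\emph{Step 2: two panels.} Fix $b\in\R^p$ with $\|b\|=2c_0r_n$, and let $d_t=X_t'b$. Take $T$ independent copies $(U_{t1}^\theta,U_{t2}^\theta)$ of the pair, and take $A\sim N(0,\sigma^2)$, all independent of each other and of $X$. Let $Q_\theta$ be the law of $Z$ with slope $\theta b$ and disturbances
\[
V_t=d_tU_{t2}^\theta+\sum_{s\neq t}d_sU_{s1}^\theta .
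\]
Given $(X,A)$, each $V_t$ has the law of $\xi^\theta=\sum_sd_sU_{s1}^\theta$, so \eqref{eq:stat} holds. Since $X$ is bounded, \eqref{eq:moment} gives $\E[|V_t|^\alpha\mid X,A]\le Cc_0^\alpha$. Thus $Q_0,Q_1\in\cP_\alpha$ for a small $c_0$ that does not depend on $n$ or $\sigma$.

\emph{Step 3: testing.} Under $Q_\theta$,
\[
Y_t=(A+\xi^\theta)+d_t\Delta_t^\theta,\qquad t=1,\ldots,T.
\]
For fixed $n$ the variable $\xi^\theta$ is bounded and independent of $A$. Deleting it therefore changes the law of $Z$ by $O(1/\sigma)$ in total variation. After the deletion, the coupling in Step 1 makes the two observations equal with probability at least $1-T4^{-J}\ge1-1/(4n)$. For large $\sigma$ we obtain $\|Q_0-Q_1\|_{\TV}\le1/n$, and so $\|Q_0^n-Q_1^n\|_{\TV}\le1$. The two error probabilities of any test between $Q_0^n$ and $Q_1^n$ then sum to at least $1/2$. The slopes are $2c_0r_n$ apart, so choosing the slope nearer to $\check\beta$ proves the claim.
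\end{proof}

\begin{proof}[Proof of part (ii)]
The case $\alpha<1$ is immediate from $\|\beta_0\|\le1$. Let $\alpha\ge1$. The law of $X$ is fixed, so the matrix inverted in \eqref{eq:within}, divided by $n$, converges in probability to a positive definite limit uniformly over $\cP_\alpha$. It remains to show that, for each $s<t$,
\begin{equation}
\frac1n\sum_{i=1}^n\Delta X_{its}\{\psi_n(Y_{it}-Y_{is})-\Delta X_{its}'\beta_0\}=O_p(r_n)\quad\text{uniformly over }\cP_\alpha .
\label{eq:score}
\end{equation}
For $\alpha>1$ the summands are $\Delta X_{its}(V_{it}-V_{is})$. They have mean zero and bounded $\alpha$th moments. For independent centered variables $\xi_i$ and $1\le\alpha\le2$, the inequality of \citet{vbe} states that $\E|\sum_i\xi_i|^\alpha\le2\sum_i\E|\xi_i|^\alpha$. Applied to each coordinate, it gives \eqref{eq:score}.

Let $\alpha=1$. The function $\tau_n$ is Lipschitz in $\log|y|$ with constant $2/\log n$. For $0<|y|\le M$, therefore,
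\[
|\psi_n(y)-y\tau_n(M)|\le\frac{2|y|\log(M/|y|)}{\log n}\le\frac{2M}{\log n}.
\]
Applying this four times with $M=|y_1|+|y_2|+|y_3|$ gives
\[
\Big|\psi_n(y_1+y_2+y_3)-\sum_{j=1}^3\psi_n(y_j)\Big|\le\frac{8(|y_1|+|y_2|+|y_3|)}{\log n}.
\]
Take $y_1=\Delta X_{ts}'\beta_0$, $y_2=V_t$, and $y_3=-V_s$. Since $y_1$ is bounded, $|\psi_n(y_1)-y_1|\le C/\log n$. Since $\psi_n$ is odd, \eqref{eq:stat} gives $\E[\psi_n(y_2)+\psi_n(y_3)\mid X]=0$. The left side of \eqref{eq:score} thus has mean of norm at most $C/\log n$. Finally, $\psi_n(y)^2\le\sqrt n\,|y|$, so each of its coordinates has variance at most $Cn^{-1/2}$. Chebyshev's inequality gives \eqref{eq:score}.
\end{proof}

\end{document}
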